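# The Limits of Inference on Agent Quality: A Label Conditioning Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Cho, Lindon and Kallus (2026) bound the proportion of an agent's decisions that are correct when correctness is random and is seen only through $e$-values. Their estimators can approach the sharp identified bound. We show that confidence bounds in general cannot, and we find how close they can come. We consider $M$ decisions tested one after another, require uniform coverage, and measure precision at i.i.d. evidence. In their model, the best limit of a $(1-\alpha)$ upper confidence bound is exactly $\sup_s\mathbb E\min(1,s/\alpha)$, where $s$ ranges over the feasible posterior probabilities of correctness. The identified bound is $\sup_s\mathbb Es$.

We then ask each $e$-value to remain valid given any $k-1$ earlier labels. Suppose that each experiment reports one nondegenerate pair of $e$-values, which never both exceed one. The exact limit then replaces $1/\alpha$ by the root $x_k>1$ of
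$$x^{k-1}(x-1)=\frac{1-\alpha}{\alpha}\,\frac{(k-1)^{k-1}}{k^k}.$$
In this setting, an explicit procedure attains the limit without knowing the law of the evidence, and no valid procedure beats it by a fixed margin except with exponentially small probability. An identified bound below one can be reached at rate $M^{-1/2}$ if and only if $k$ is at least of order $\sqrt M$.

## 1 Introduction

An agent that changes a live system produces many decisions whose correctness is never revealed. Each decision is followed by a noisy experiment, and the evaluator wants to know what fraction of the decisions were right.

Cho, Lindon and Kallus (2026), henceforth CLK, treat this as a null proportion problem with random labels. Their main assumption is that each $e$-value is valid given the observed past and the label of its own decision. They prove that their estimator class contains members arbitrarily close to the sharp bound at every instance. They also construct confidence sets by betting with shared wealth, for which they prove coverage but give no optimality result. They suggest that i.i.d. evidence, a fixed collection policy or restrictions on the agent might permit better procedures.

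We find the best precision that any confidence bound can reach with i.i.d. evidence and a fixed sequential design. It generally falls short of the sharp bound, even when the law of the evidence is known. The obstacle is a hidden regime that changes many labels at once and leaves the law of the data unchanged.

Learning the true labels of a few earlier decisions would give information about such a regime. This suggests a scale of assumptions: at order $k$, each $e$-value would stay valid if any $k-1$ earlier labels were disclosed. No label is actually disclosed. Order one is the model of CLK, and order $M$ still includes the classical case of fixed hypotheses.

We make four contributions.

1. **The limit in the CLK model.** For every compatible law of a finite stream of $e$-values, we give the smallest attainable limit of an upper confidence bound. Suitably tuned shared-wealth betting attains it.

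2. **The limit at every order.** For experiments that report one nondegenerate pair, never both above one, we give the exact limit for every $k$ and prove an exponential strong converse. Conditioning on a single earlier label reduces the inflation factor from $1/\alpha$ to $(1+\alpha^{-1/2})/2$.

3. **Inference.** We prove a finite-sample tail inequality for bounded scores under order-$k$ validity. It turns the CLK estimator into a confidence bound by adding an explicit margin.

4. **Rates.** In the setting of item 2, with a sharp bound below one, root-$M$ accuracy is possible exactly when $k\gtrsim\sqrt M$. For $1\ll k\ll\sqrt M$, we find the optimal constant in the excess, which is of order $1/k$.

Section 2 defines the model. Section 3 gives the limits, Section 4 gives the procedures, and Section 5 works through an example. Related work and proofs are in the appendix.

## 2 Setup and Estimand

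The agent makes a fixed number $M$ of decisions, with unobserved random labels $\theta_i\in\{0,1\}$. The target is the proportion of correct decisions,
$$\theta_*=\frac1M\sum_{i=1}^M\theta_i .$$

### 2.1 Data Generating Process

Experiments run one after another. Experiment $i$ yields a stream $X_i=(e_{i,t},\bar e_{i,t})_{t\le n}$ of nonnegative pairs, with $n$ fixed. An experiment that stops early reports $(1,1)$ from then on. Let $\mathcal F_{i,t}$ be generated by $X_1,\dots,X_{i-1}$ and the first $t$ pairs of $X_i$, and write $\mathcal F_i=\mathcal F_{i,n}$.

**Assumption 1 (Order-$k$ Validity).** The $e$-values are integrable. For all $i,t$ and all $S\subseteq\{1,\dots,i-1\}$ with $|S|\le k-1$,
$$\mathbb E[\theta_i(e_{i,t}-1)\mid\mathcal F_{i,t-1},\theta_S]\le0,\qquad \mathbb E[(1-\theta_i)(\bar e_{i,t}-1)\mid\mathcal F_{i,t-1},\theta_S]\le0 .$$

Let $\mathcal Q_k$ be the class of joint laws of evidence and labels that satisfy Assumption 1. These classes decrease in $k$ and involve no independence assumption. The class $\mathcal Q_1$ is the CLK model for this design.

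### 2.2 Valid Bounds and Their Limits

Fix $\alpha\in(0,1)$.

**Definition 1 (Valid Upper Bound).** A measurable, extended real function $\hat U$ of $(X_1,\dots,X_M)$ is *$k$-valid* if $Q(\theta_*>\hat U)\le\alpha$ for all $Q\in\mathcal Q_k$.

The supremum of any confidence set that is uniformly valid in the sense of CLK is $1$-valid. Every result below has a version for lower confidence bounds, obtained by replacing $\theta_i$ with $1-\theta_i$ and exchanging $e$ and $\bar e$.

We measure precision when the $X_i$ are i.i.d. copies of $X=(e_t,\bar e_t)_{t\le n}$, whose law $P$ has finite means.

**Definition 2 (Optimal Limit).** Let $u_k^*(P)$ be the infimum of all $u$ for which some sequence of $k$-valid bounds satisfies $P^M(\hat U_M\le u)\to1$.

Let $\mathcal G_t$ be generated by the first $t$ pairs of $X$. A *kernel* is a measurable function $s(X)\in[0,1]$, read as a posterior probability of correctness. It is *feasible* if, for all $t$,
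$$\mathbb E[s(e_t-1)\mid\mathcal G_{t-1}]\le0,\qquad\mathbb E[(1-s)(\bar e_t-1)\mid\mathcal G_{t-1}]\le0.\tag{1}$$
Call $P$ *compatible* if a feasible kernel exists. For $x\ge1$, define
$$u_P(x)=\sup_{s\text{ feasible}}\mathbb E\min(1,xs),\qquad U(P)=u_P(1).$$

The number $U(P)$ is the sharp bound of CLK, that is, the supremum of $\mathbb E_Q\theta_*$ over laws $Q\in\mathcal Q_1$ with evidence law $P^M$. Indeed, each $\mathbb E_Q[\theta_i\mid X_i]$ is feasible, and each feasible kernel generates i.i.d. labelled experiments. For $x'\ge x$ we have $u_P(x)\le u_P(x')\le(x'/x)u_P(x)$, so $u_P$ is continuous.

Our exact results for $k\ge2$ use the following condition on $P$. Coverage never requires it.

**Assumption 2 (One Opposed Pair).** We have $n=1$, $\min(e,\bar e)\le1$ almost surely, and $D:=\mathbb E(1-e)_+>0$.

An opposed pair cannot give evidence both for and against a decision. The likelihood ratios in Example 2 of CLK satisfy $e\bar e\le1$, so they are opposed, as are their products over an experiment. Under Assumption 2, Lemma 3 shows that $P$ is compatible and
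$$u_P(x)=P(e\le1)+\sup\big\{\mathbb E\varphi:\ 0\le\varphi\le\mathbf 1\{e>1\},\ \mathbb E[\varphi(e-1)]\le xD\big\}.\tag{2}$$
Thus $D$ is a budget for calling decisions correct despite evidence against them, and $x$ inflates that budget.

## 3 Limits of Confidence Bounds on Agent Quality

With the convention $0^0=1$, put
$$m_k=\frac{(k-1)^{k-1}}{k^k},\qquad f_k(z)=1+\frac{z^{k-1}(z-1)}{m_k}.$$
The *inflation factor* $x_k=x_k(\alpha)$ is the unique $x>1$ with $f_k(x)=1/\alpha$. It satisfies
$$x_1=\frac1\alpha,\qquad x_2=\frac{1+\alpha^{-1/2}}2,\qquad k(x_k-1)\to\omega(\alpha),$$
where $\omega=\omega(\alpha)>0$ solves $\omega\exp(\omega+1)=(1-\alpha)/\alpha$.

**Theorem 1 (Optimal Limits).** For every compatible $P$ and every $k\ge1$,
$$u_k^*(P)\le u_P(x_k)\le x_kU(P).$$
Moreover:

(a) For every compatible $P$, we have $u_1^*(P)=u_P(1/\alpha)$.

(b) Under Assumption 2, we have $u_k^*(P)=u_P(x_k)$ for every $k$.

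(c) Suppose that, for all $t$, $e_t\le L$ and some fixed feasible kernel $r$ has $\mathbb E[r(e_t-1)\mid\mathcal G_{t-1}]\le-\gamma<0$. Then
$$u_k^*(P)\ge U(P)+(1-U(P))\min\{1,\gamma(x_k-1)/L\}.$$

In cases (b) and (c), if $U(P)<1$, the gap $u_k^*(P)-U(P)$ is positive for every $k$ and is of order $1/k$.

### 3.1 A Hidden Regime

All our lower bounds come from one construction. For an arbitrary integrable evidence law, call a sequence of $\mathcal F_i$-measurable variables $s_i\in[0,1]$ feasible if it satisfies (1) for each experiment $i$, with $\mathcal F_{i,t-1}$ in place of $\mathcal G_{t-1}$.

**Lemma 1 (Hidden Regime).** Let $\beta\in(0,1)$, $x=x_k(\beta)$ and $\rho=(1-1/k)/x$. Let $p_i,r_i\in[0,1]$ be $\mathcal F_i$-measurable. Suppose that $p/x+(1-1/x)r$ is feasible and, if $k\ge2$, that $r$ is feasible.

Draw $J\sim\mathrm{Bernoulli}(\beta)$ independently of the evidence. Given $J$ and the evidence, draw independent labels with success probabilities
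$$p_i\ \text{ if }J=1,\qquad q_i=\rho p_i+(1-\rho)r_i\ \text{ if }J=0 .$$
The resulting law belongs to $\mathcal Q_k$.

The regime $J=1$ may violate the $e$-value constraints, and the regime $J=0$ compensates. The second regime has to resemble the first closely enough that $k-1$ labels cannot separate them too well. The factor $x_k$ is the best compromise between these two demands.

For evidence law $P^M$ and kernels $p_i=p(X_i)$, $r_i=r(X_i)$, the lemma implies that every $k$-valid bound satisfies
$$P^M(\hat U<\mathbb Ep-\delta)\le\frac\alpha\beta+\exp(-2M\delta^2)\qquad(\delta>0).\tag{3}$$

**Remark 1 (Assumptions That Do Not Help).** Inequality (3) uses coverage at just one law. Under that law the evidence is i.i.d. from $P$ and the design is fixed. Given $J$, the pairs $(\theta_i,X_i)$ are i.i.d., so all labels can be drawn before any experiment begins. Theorem 1 is therefore unchanged if the evaluator knows $P$ and needs coverage only for laws with evidence marginal $P^M$.

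### 3.2 A Strong Converse

Inequality (3) leaves room for a procedure that beats the limit on a constant fraction of trajectories. For opposed pairs, uniform validity rules this out.

**Theorem 2 (Strong Converse).** Let Assumption 2 hold, fix $k$, and let $u<u_P(x_k)$. There is $c>0$ such that, for all sufficiently large $M$, every $k$-valid bound satisfies
$$P^M(\hat U<u)\le\exp(-cM).$$

## 4 Confidence Bounds That Attain the Limit

### 4.1 Betting with Discounted Shared Wealth

Following CLK, we summarize experiment $i$ by two $\mathcal F_i$-measurable scores. We allow truncation, and require
$$A_i\le\sum_tw_{i,t}(e_{i,t}-1),\qquad\bar A_i\le\sum_t\bar w_{i,t}(\bar e_{i,t}-1),\qquad|A_i|,|\bar A_i|\le L,\tag{4}$$
for a constant $L$ and bounded, nonnegative, $\mathcal F_{i,t-1}$-measurable weights.

The worst loss on experiment $i$ over its two possible labels is $\max(-A_i,-\bar A_i)$. Fix an allowance $a\in(0,L]$ for this loss, and track its discounted average:
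$$\varepsilon=\frac a{kL\sqrt M},\qquad C_0=0,\qquad C_i=(1-\varepsilon)C_{i-1}+\varepsilon\max(-A_i,-\bar A_i).$$
Define the observable event $G$ and the margin $h$ by
$$G=\{C_i\le a-2\varepsilon L\text{ for all }i<M\},\qquad h=(x_k-1)a+\frac{34L}{\alpha\sqrt M}.$$

**Theorem 3 (Uniform Coverage at Order $k$).** Suppose that (4) holds and $14kL\le a\sqrt M$. For every $Q\in\mathcal Q_k$,
$$Q\Big(G\cap\Big\{\frac1M\sum_{i=1}^M\big(\theta_iA_i+(1-\theta_i)\bar A_i\big)\ge h\Big\}\Big)\le\alpha.\tag{5}$$
Consequently, the bound that equals $1$ outside $G$, and on $G$ equals
$$\hat U=\inf_{\lambda\ge0}\Big\{\frac1M\sum_{i=1}^M\max(1-\lambda A_i,-\lambda\bar A_i)+\lambda h\Big\},\tag{6}$$
is $k$-valid.

The average in (6) has the form of the CLK estimator. The proof builds a discounted version of their candidate wealth and uses its $(k-1)$th power as the stake on the next experiment. That power is a sum of nonnegative terms involving at most $k-1$ labels each, so Assumption 1 permits the stake. Discounting makes the gains telescope, which controls them however the labels are arranged in time.

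### 4.2 Tuning Without the Evidence Law

For $n=1$, define $\hat U^{\mathrm{ad}}$ as follows. Use the first $M_0=\lceil\sqrt M\rceil$ experiments as a pilot, write $\hat{\mathbb E}$ for the pilot average, and let $M_1=M-M_0$.

1. Set $a=\hat{\mathbb E}(1-e)_++M^{-1/8}$.
2. Let $L$ be the smallest number at least $2$ with $\hat{\mathbb E}[(e-1)\mathbf 1\{1<e\le L\}]\ge x_ka$.
3. Set $k'=\min\{k,\lfloor a\sqrt{M_1}/(14L)\rfloor\}$. If $L$ does not exist or $k'=0$, report $1$.
4. Otherwise compute the bound $\hat U$ of Theorem 3 on the remaining $M_1$ experiments, with order $k'$, $A_i=\min(e_i,L)-1$ and $\bar A_i=0$. Report $(M_0+M_1\hat U)/M$.

Write $H(\tau)=\mathbb E[(e-1)\mathbf 1\{1<e\le\tau\}]$ and $\tau_+=\inf\{\tau:H(\tau)>D\}$.

**Theorem 4 (Adaptive Attainment and Rates).** The bound $\hat U^{\mathrm{ad}}$ is $k$-valid. Suppose that Assumption 2 holds and $U(P)<1$, and let $k=k_M$ be any sequence. The following hold under $P^M$.

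(a) $\hat U^{\mathrm{ad}}\le u_P(x_k)+O_P(M^{-1/8}/k+M^{-1/2})$.

(b) Some sequence of $k_M$-valid bounds satisfies $\hat U\le U(P)+O_P(M^{-1/2})$ if and only if $\liminf k_M/\sqrt M>0$.

(c) Suppose that $k_M\to\infty$ and $k_M=o(\sqrt M)$. The smallest $c$ for which some sequence of $k_M$-valid bounds satisfies $k_M(\hat U-U(P))\le c+o_P(1)$ is
$$c=\frac{\omega(\alpha)D}{\tau_+-1}.$$

For fixed $k$, part (a) and Theorem 2 show that $\hat U^{\mathrm{ad}}$ converges in probability to $u_P(x_k)$.

## 5 Case Study: Decisive Experiments

Suppose that each experiment ends with $(e,\bar e)=(0,20)$ or $(20,0)$, with equal probability. Every experiment then gives a verdict at the 5% level. By (2),
$$u_P(x)=\min\{1,\tfrac12+\tfrac x{38}\},\qquad U(P)\approx0.526 .$$
At $\alpha=0.05$, Theorem 1(b) gives the following limits.

| Order $k$ | 1 | 2 | 3 | 5 | 10 | $k\to\infty$ |
|---|---|---|---|---|---|---|
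| Inflation factor $x_k$ | 20 | 2.74 | 1.84 | 1.40 | 1.17 | 1 |
| Best upper limit | 1 | 0.572 | 0.548 | 0.537 | 0.531 | 0.526 |
| Best lower limit | 0 | 0.428 | 0.452 | 0.463 | 0.469 | 0.474 |

The expected quality is identified to within $0.027$ of one half. Yet by Theorem 2, the endpoints of every uniformly valid 95% confidence set in the CLK model, restricted to $[0,1]$, converge in probability to $0$ and $1$.

A simple law illustrates the obstacle. With probability $1/19$, independently of the data, every decision is correct. Otherwise every verdict is right. Then
$$\mathbb E[\theta_i(e_i-1)\mid\mathcal F_{i-1}]=-\tfrac12+\tfrac1{19}\cdot\tfrac{19}2=0,$$
and the second constraint holds pathwise. So this law is in $\mathcal Q_1$, although $\theta_*=1$ with probability above $0.05$. It is not in $\mathcal Q_2$, because one correct decision with a negative verdict reveals the regime.

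## 6 Conclusions

For one-sided inference at i.i.d. evidence, the best-tuned CLK confidence sets already have the optimal limit within their model. Their distance from the sharp bound is a cost of the model. Knowing the law of the evidence does not reduce this cost, whereas validity given earlier labels can reduce it substantially. Where the experimental design justifies that assumption, it is worth making.

Several questions remain open. For $k\ge2$ outside Assumption 2, we obtain only the order of the gap, under the conditions of Theorem 1(c). Our lower bounds apply to both endpoints of a two-sided set, but we do not find the best way to divide $\alpha$ between them. Finally, the constants in Theorem 3 are conservative. Our procedure establishes attainability and would need refinement at moderate $M$.

# Appendix

## Related Work

**Agent evaluation.** CLK is the closest work. The order-one model, the scores, the estimator and the decomposition of candidate wealth are theirs. The duality step in our Theorem 1 adapts the minimax proof of their Theorem 2.

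**Confidence bounds in multiple testing.** Meinshausen and Rice (2006) bound the proportion of false nulls using independent $p$-values. Vovk and Wang (2023, 2024) and Fischer and Ramdas (2025) bound discovery counts using averages or products of $e$-values. Multiplying $e$-values over the true nulls is generally invalid in $\mathcal Q_1$, where that set is random and hidden.

**Limited independence.** Degree-$k$ U-statistics of $e$-values appear in Vovk and Wang (2021). Ramdas and Manole (2023) apply them under $k$-way independence, and Schmidt et al. (1995) use the same polynomials for tail bounds. Degrees of the order of the square root of the sample size also arise in Ming et al. (2026). Assumption 1 is different: it conditions on all past evidence but only a few labels. For comparison, a moment bound $\mathbb EZ^k\le1$ gives the Markov threshold $\alpha^{-1/k}$, while Lemma 2 gives $x_k<\alpha^{-1/k}$ for every $k\ge2$.

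**Complete classes.** Larsson et al. (2026) and Clerico (2026) characterize the $e$-variables and $e$-processes for moment constraints on observed data. Our constraints involve labels that never enter the filtration, and our aim is to compute the best confidence limit.

**Techniques.** A rare common event is a standard way to make Markov-type bounds tight; see Wang and Ramdas (2022). Sums of nonnegative functions of few binary variables are the certificates of Sherali and Adams (1990). The conditioning and entropy argument in Theorem 2 follows Marton (1986).

## Proofs of Main Results

We repeatedly use the inequality of Hoeffding (1963): a sum of independent variables with ranges of lengths $\ell_j$ exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum_j\ell_j^2)$. We begin with two preliminary lemmas.

**Lemma 2 (The Polynomial $f_k$).** Let $\kappa=1/(km_k)$.

(i) We have $1\le\kappa\le3$ and $f_k\ge0$ on $[0,\infty)$. For $z\ge1$, $f_k(z)\ge z^k$, strictly if $z>1$ and $k\ge2$.

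(ii) For $x\ge1$ and $z\ge0$, we have $f_k(z)\ge f_k(x)+f_k'(x)(z-x)$.

(iii) The factor $x_k(\alpha)$ is continuous in $\alpha$, $k(x_k-1)\le1/\alpha$, and $k(x_k-1)\to\omega(\alpha)$.

*Proof.* We have $km_k=(1-1/k)^{k-1}\in[1/3,1]$. The minimum of $z^{k-1}(z-1)$ on $[0,\infty)$ is $-m_k$, attained at $y=1-1/k$. Also $z^k-1\le kz^{k-1}(z-1)$ for $z\ge1$, with the stated strictness. This proves (i).

The function $f_k$ is convex and increasing on $[y,\infty)$, which gives (ii) there. For $z<y$, the tangent line is at most its value at $y$, which is at most $f_k(y)=0\le f_k(z)$.

Continuity in (iii) follows from strict monotonicity of $f_k$ on $[1,\infty)$. The number $\sigma_k=k(x_k-1)$ solves
$$\sigma_k(1+\sigma_k/k)^{k-1}=\frac{1-\alpha}\alpha(1-1/k)^{k-1}.$$
Hence $\sigma_k\le1/\alpha$, and every limit point solves the equation defining $\omega$. ∎

**Lemma 3 (Opposed Pairs).** Under Assumption 2, $P$ is compatible and (2) holds. Moreover, $u_P(x)<1$ if and only if $H(\infty)>xD$. In that case put $\tau(x)=\min\{\tau:H(\tau)\ge xD\}>1$ and $\lambda_x=1/(\tau(x)-1)$. Then
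$$u_P(x)=\mathbb E(1-\lambda_x(e-1))_++\lambda_x(x-1)D,\tag{7}$$
$$\frac{(x-1)D}{\tau(x)-1}\le u_P(x)-U(P)\le\frac{(x-1)D}{\tau_+-1}.\tag{8}$$

*Proof.* Put $r=\mathbf 1\{e\le1\}$. For $\varphi$ as in (2), including $\varphi=0$, the kernel $s=r+\varphi/x$ is feasible. Indeed, $\mathbb E[s(e-1)]\le-D+D=0$, and $1-s$ vanishes unless $e>1$, in which case $\bar e\le1$. Also $\min(1,xs)=r+\varphi$.

Conversely, for feasible $s$ let $\varphi=\min(1,xs)\mathbf 1\{e>1\}$. Then $\min(1,xs)\le r+\varphi$ and
$$\mathbb E[\varphi(e-1)]\le x\,\mathbb E[s(e-1)_+]\le x\,\mathbb E[s(1-e)_+]\le xD .$$
This proves (2).

If $H(\infty)\le xD$, the choice $\varphi=\mathbf 1\{e>1\}$ gives $u_P(x)=1$. Otherwise $\tau(x)$ exists and exceeds one, because $H$ is right-continuous and $H(1)=0$. Choose $c_x\in[0,1]$ so that
$$p_x=\mathbf 1\{e<\tau(x)\}+c_x\mathbf 1\{e=\tau(x)\}$$
satisfies $\mathbb E[p_x(e-1)]=(x-1)D$. Any $p=r+\varphi$ allowed in (2) satisfies
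$$\mathbb Ep\le\mathbb E[p(1-\lambda_x(e-1))]+\lambda_x(x-1)D .$$
This is at most the right side of (7), with equality throughout for $p_x$. So (7) holds. Since $\mathbb E[p_x(e-1)_+]<H(\infty)$, we also have $u_P(x)=\mathbb Ep_x<1$.

For $1<x'<x$, the difference $p_x-p_{x'}$ is almost surely nonnegative and supported on $\{\tau_+\le e\le\tau(x)\}$. Its integral against $e-1$ is $(x-x')D$. Letting $x'\downarrow1$ gives (8). ∎

### Proof of Lemma 1 and Inequality (3)

Fix $i,t$ and one of the two constraints. Let $\mu(s)$ be the corresponding conditional expectation:
$$\mathbb E[s_i(e_{i,t}-1)\mid\mathcal F_{i,t-1}]\quad\text{or}\quad\mathbb E[(1-s_i)(\bar e_{i,t}-1)\mid\mathcal F_{i,t-1}].$$
In either case $\mu$ is affine in $s$.

Fix an allowed set $S$ and values $v\in\{0,1\}^S$. Put $\Pi_p=\prod_{j\in S}p_j^{v_j}(1-p_j)^{1-v_j}$, and define $\Pi_q$ in the same way. Both are $\mathcal F_{i-1}$-measurable. The constraint in Assumption 1 on the event $\{\theta_S=v\}$ is therefore equivalent to
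$$\beta\,\Pi_p\,\mu(p)+(1-\beta)\,\Pi_q\,\mu(q)\le0.\tag{9}$$

If $k=1$, then $S$ is empty, $q=r$ and $\beta=1/x$. So (9) is the assumed feasibility.

Let $k\ge2$, and write $y=1-1/k$ and $d=-\mu(r)\ge0$. Feasibility of $p/x+(1-1/x)r$ gives $\mu(p)\le(x-1)d$. Hence
$$\mu(q)\le\big(\rho(x-1)-(1-\rho)\big)d=-(1-y)d\le0 .$$
Since $q_j\ge\rho p_j$ and $1-q_j\ge\rho(1-p_j)$, we have $\Pi_q\ge\rho^{k-1}\Pi_p$. The left side of (9) is thus at most
$$\Pi_pd\,\big[\beta(x-1)-(1-\beta)\rho^{k-1}(1-y)\big]=\frac{\Pi_pd}{x^{k-1}}\big[\beta x^{k-1}(x-1)-(1-\beta)m_k\big]=0 .$$
This proves the lemma.

In the setting of (3), given $J=1$, the labels are i.i.d. with mean $\mathbb Ep$ and the evidence has law $P^M$. Coverage and Hoeffding's inequality give
$$\alpha\ge Q(J=1,\ \hat U<\mathbb Ep-\delta\le\theta_*)\ge\beta\big[P^M(\hat U<\mathbb Ep-\delta)-\exp(-2M\delta^2)\big].\qquad∎$$

### Proof of Theorem 3

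We prove this theorem first because Theorem 1 uses it. Write $f=f_k$, $x=x_k$, $b=L/a\ge1$ and $\nu=kb/\sqrt M\le1/14$. The choice of $\varepsilon$ gives
$$\frac1{\varepsilon M}=k^2b^2\varepsilon=\nu,\qquad kb\varepsilon=M^{-1/2}\le\frac1{14}.$$

**Step 1: Nonnegative discounted wealth.** Let $I_i$ indicate that $C_j\le a-2\varepsilon L$ for all $j<i$. It is $\mathcal F_{i-1}$-measurable, and all the $I_i$ equal one on $G$. Define
$$\xi_i=\frac{I_i}a\big(\theta_iA_i+(1-\theta_i)\bar A_i\big),\qquad\underline\xi_i=\frac{I_i}a\min(A_i,\bar A_i),$$
$$Z_i=1+\sum_{j\le i}\varepsilon(1-\varepsilon)^{i-j}\xi_j,\qquad B_i=1+\sum_{j\le i}\varepsilon(1-\varepsilon)^{i-j}\underline\xi_j .$$
Then
$$Z_i-Z_{i-1}=\varepsilon(1+\xi_i-Z_{i-1}),\tag{10}$$
and $B_i$ satisfies the same recursion with $\underline\xi_i$. Both processes stay within $b$ of one, so their increments are at most $2\varepsilon b$ in absolute value.

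If $I_i=1$, then $B_{i-1}=1-C_{i-1}/a\ge2\varepsilon b$, so $B_i\ge0$. If $I_i=0$, then $B_i=(1-\varepsilon)B_{i-1}+\varepsilon$. By induction, $Z_i\ge B_i\ge0$ for all $i$.

**Step 2: The stake is permitted.** In the decomposition
$$Z_{i-1}=B_{i-1}+\sum_{j<i}\varepsilon(1-\varepsilon)^{i-1-j}(\xi_j-\underline\xi_j),$$
each term is bounded, nonnegative, and determined by $\mathcal F_{i-1}$ and at most one earlier label. So $Z_{i-1}^{k-1}$ is a finite sum of bounded nonnegative variables $V$, each measurable with respect to $(\mathcal F_{i-1},\theta_S)$ for an allowed set $S$.

Multiply the two inequalities of Assumption 1 by $VI_iw_{i,t}$ and $VI_i\bar w_{i,t}$. Take expectations, sum over $t$ and $V$, and use (4). This gives
$$\mathbb E[Z_{i-1}^{k-1}\xi_i]\le0.\tag{11}$$

**Step 3: Telescoping.** Every point between $Z_{i-1}$ and $Z_i$ lies in $[0,(1+2\varepsilon b)\max(1,Z_{i-1})]$. By Lemma 2(i), $\max(1,z)^{k-1}\le1+f(z)$. Taylor's theorem therefore gives
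$$Z_i^k-Z_{i-1}^k\le kZ_{i-1}^{k-1}(Z_i-Z_{i-1})+2k^2b^2\varepsilon^2\exp(1/7)\big(1+f(Z_{i-1})\big).$$
For $k=1$ this is immediate. By (10),
$$\frac{Z_{i-1}^{k-1}\xi_i}{m_k}=f(Z_{i-1})-1+\frac\kappa\varepsilon\,kZ_{i-1}^{k-1}(Z_i-Z_{i-1}).$$
Since $2\kappa\exp(1/7)\le7$, the last two displays imply
$$\frac{Z_{i-1}^{k-1}\xi_i}{m_k}\ge(1-7\nu)f(Z_{i-1})-(1+7\nu)+\frac\kappa\varepsilon(Z_i^k-Z_{i-1}^k).$$
Average over $i$ and apply (11). The nonnegative variable
$$\Phi=\frac{1-7\nu}M\sum_{i=1}^Mf(Z_{i-1})+\kappa\nu Z_M^k$$
then satisfies
$$\mathbb E\Phi\le1+7\nu+\kappa\nu.\tag{12}$$

**Step 4: A large average score makes $\Phi$ large.** Write $f'(x)=\kappa k\Gamma$, where
$$\Gamma=x^{k-1}+(k-1)x^{k-2}(x-1).$$
Each of the two summands is at most $f(x)=1/\alpha$, so $1\le\Gamma\le2/\alpha$.

On the event in (5), we have $M^{-1}\sum_i\xi_i\ge x-1+34\nu/(\alpha k)$. Summing (10), we obtain
$$\frac1M\sum_{i=1}^MZ_{i-1}-x\ge\frac\nu k\Big(\frac{34}\alpha-\sigma\Big),\qquad\sigma:=k(Z_M-1)_+ .$$
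Lemma 2(ii) and $1/2\le1-7\nu\le1$ now give
$$\Phi\ge\frac{1-7\nu}\alpha+\frac{17\kappa\Gamma\nu}\alpha-\kappa\nu(\Gamma\sigma-Z_M^k).$$

We claim that $\Gamma\sigma-Z_M^k\le\Gamma^2$. This is clear if $\sigma=0$. If $k=1$, then $\Gamma=1$ and $\sigma\le Z_M$. Otherwise $Z_M^k=(1+\sigma/k)^k\ge(1+\sigma/2)^2\ge\sigma^2/4$, and $\Gamma\sigma-\sigma^2/4\le\Gamma^2$.

Using the claim, $1\le\Gamma\le2/\alpha$ and $\kappa\ge1$, we get
$$\Phi\ge\frac{1-7\nu+15\kappa\nu}\alpha\ge\frac{1+7\nu+\kappa\nu}\alpha .$$
Markov's inequality and (12) prove (5).

**Step 5: Coverage.** For every $\lambda\ge0$,
$$\theta_i\le\max(1-\lambda A_i,-\lambda\bar A_i)+\lambda\big(\theta_iA_i+(1-\theta_i)\bar A_i\big).\tag{13}$$
Averaging shows that $\theta_*\le\hat U$ outside the event in (5). ∎

### Proof of Theorem 1

**Step 1: Duality.** Let $x=x_k$. For bounded nonnegative $\mathcal G_{t-1}$-measurable weights, write $A=\sum_tw_t(e_t-1)$ and $\bar A=\sum_t\bar w_t(\bar e_t-1)$. For kernels $p,r$, put $s=p/x+(1-1/x)r$ and
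$$\begin{aligned}\mathcal L&=\mathbb Ep-x\,\mathbb E[sA+(1-s)\bar A]\\&=\mathbb E[p(1-A)-(1-p)\bar A]-(x-1)\mathbb E[rA+(1-r)\bar A].\end{aligned}$$

If $s$ is feasible, the infimum of $\mathcal L$ over weights is $\mathbb Ep$. This is at most $u_P(x)$, since $p\le\min(1,xs)$. If $s$ is infeasible, the infimum is $-\infty$: put a large weight on a predictable event where (1) fails.

The pairs $(p,r)$ form a convex weak-* compact subset of $L^\infty(P)^2$. The weights form a convex set, which we give the supremum norm. The function $\mathcal L$ is affine and continuous in each of these two arguments. Under these conditions, the minimax theorem of Sion (1958) allows us to exchange the supremum and infimum. Maximizing pointwise over $p$ and $r$ yields
$$\inf_{w,\bar w}\Big\{\mathbb E\max(1-A,-\bar A)+(x-1)\mathbb E\max(-A,-\bar A)\Big\}\le u_P(x).\tag{14}$$

**Step 2: Attainment.** Fix $\eta>0$ and choose weights for which the expression in (14) is below $u_P(x)+\eta$. By dominated convergence, this stays true after truncating $A$ and $\bar A$ from above at a large constant. Both are then bounded.

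Put $d=\mathbb E\max(-A,-\bar A)$. Any feasible $s$ gives $d\ge-\mathbb E[sA+(1-s)\bar A]\ge0$. For large $M$, apply Theorem 3 with these scores in every experiment, $a=d+\eta$, and a score bound $L\ge a$.

Under $P^M$, each $C_i$ has mean at most $d$, and the squares of its discount weights sum to at most $\varepsilon$. So, for large $M$,
$$P^M(G^c)\le M\exp\big(-\eta^2/(8L^2\varepsilon)\big)\to0 .$$
Taking $\lambda=1$ in (6) gives $\hat U\le u_P(x)+x\eta+o_P(1)$. Hence $u_k^*(P)\le u_P(x_k)$. The inequality $u_P(x_k)\le x_kU(P)$ was noted in Section 2.2.

**Step 3: Lower bounds.** Fix $\beta\in(\alpha,1)$ and now let $x=x_k(\beta)$. By (3), $u_k^*(P)\ge\mathbb Ep$ whenever the kernels $p,r$ satisfy the conditions of Lemma 1.

For (a), take any feasible $s$, and put $p=\min(1,s/\beta)$ and $r=(s-\beta)_+/(1-\beta)$. Then $\beta p+(1-\beta)r=s$. Hence $u_1^*(P)\ge u_P(1/\beta)$.

For (b), take $r=\mathbf 1\{e\le1\}$ and $p=r+\varphi$, with $\varphi$ as in (2). The proof of Lemma 3 shows that $r$ and $r+\varphi/x$ are feasible. Hence $u_k^*(P)\ge u_P(x)$.

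For (c), take the given $r$, any feasible $s$, and
$$p=(1-\delta)s+\delta,\qquad\delta=\min\{1,\gamma(x-1)/L\}.$$
For $p$, the first conditional expectation in (1) is at most $\delta L\le\gamma(x-1)$, and the second is nonpositive. So $p/x+(1-1/x)r$ is feasible. Hence $u_k^*(P)\ge U(P)+\delta(1-U(P))$.

In each case, let $\beta\downarrow\alpha$ and use continuity. ∎

**Attainment by the CLK construction.** For $k=1$, take the weights of Step 2, bounded by $W$, without truncating the scores, and define $d$ and $a$ as there. Divide the weights by $Ma$. Stop betting if the common wealth is below $nW/(Ma)$ at the start of an experiment. The common wealth falls by at most $W/(Ma)$ per observation, so transfers of that size satisfy the CLK budget constraint.

Until betting stops, the common wealth after $i$ experiments is $1-(Ma)^{-1}\sum_{j\le i}\max(-A_j,-\bar A_j)$. Since $a>d$, the strong law shows that betting never stops, with probability tending to one. Each retained label vector then has average score below $(1/\alpha-1)a$. By (13), the supremum of their confidence set is at most $u_P(1/\alpha)+\eta/\alpha+o_P(1)$.

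### Proof of Theorem 2

**Step 1: A kernel with slack.** By continuity, choose $\beta\in(\alpha,1)$ such that $x=x_k(\beta)$ has $u_P(x)>u$. Take a nearly optimal $\varphi$ in (2), restrict it to a bounded range of $e$, and multiply it by a constant slightly below one. We obtain $\varphi$ and $\eta>0$ such that
$$P(e\le1)+\mathbb E\varphi=u+2\eta,$$
and such that $\psi=\varphi\,(e-1)-x(1-e)_+$ is bounded with $\mathbb E\psi<0$.

**Step 2: Conditioning on success.** Suppose that $\pi=P^M(\hat U<u)>0$, and let $\tilde Q=P^M(\,\cdot\mid\hat U<u)$. Its density is at most $1/\pi$, so the pairs remain integrable and opposed. Let $P_i$ be the conditional law of $X_i$ given $\mathcal F_{i-1}$ under $\tilde Q$, and put $I_i=\mathbf 1\{\int\psi\,dP_i\le0\}$.

If $I_i=0$, Pinsker's inequality gives
$$\mathrm{KL}(P_i\|P)\ge c_0:=\frac{(\mathbb E_P\psi)^2}{2\|\psi\|_\infty^2}.$$
By the chain rule, $\sum_i\mathbb E_{\tilde Q}\mathrm{KL}(P_i\|P)=\log(1/\pi)$. Markov's inequality then gives
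$$\tilde Q\Big(\sum_i(1-I_i)>\eta M\Big)\le\frac{\log(1/\pi)}{c_0\eta M}.\tag{15}$$

**Step 3: Adding labels.** Put $r_i=\mathbf 1\{e_i\le1\}$ and $p_i=r_i+I_i\varphi(X_i)$. Under $\tilde Q$, the sequence $r$ satisfies both constraints pathwise. The sequence $r_i+I_i\varphi(X_i)/x$ satisfies the first constraint by the definition of $I_i$, and the second pathwise. Lemma 1 gives $Q\in\mathcal Q_k$ with evidence law $\tilde Q$.

Given $J=1$, represent the labels as $\theta_i=\mathbf 1\{V_i\le p_i\}$, with independent uniform variables $V_i$. Let $\theta_i'=\mathbf 1\{V_i\le r_i+\varphi(X_i)\}$, which equals $\theta_i$ whenever $I_i=1$.

Under evidence law $P^M$, the $\theta_i'$ would be i.i.d. with mean $u+2\eta$. Under $\tilde Q$, their average is therefore below $u+\eta$ with probability at most $\exp(-2M\eta^2)/\pi$. Since $\hat U<u$ holds $Q$-almost surely, coverage and (15) imply
$$\alpha\ge Q(\theta_*\ge u)\ge\beta\Big(1-\frac{\exp(-2M\eta^2)}\pi-\frac{\log(1/\pi)}{c_0\eta M}\Big).$$

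Let $c=\min\{\eta^2,\ c_0\eta(1-\alpha/\beta)/2\}$. If $\pi>\exp(-cM)$, the right side is at least $(\alpha+\beta)/2-\exp(-M\eta^2)$. This exceeds $\alpha$ once $M$ passes a threshold that does not depend on $\hat U$, which is a contradiction. ∎

### Proof of Theorem 4

**Validity.** Given the pilot, the numbers $a,L,k'$ are fixed, and $a\le2\le L$. For almost every pilot outcome, the conditional law of the remaining experiments and labels satisfies Assumption 1 at order $k$, and so at order $k'$. Apply Theorem 3 to this law and bound each pilot label by one.

**Part (a).** Since $\hat U^{\mathrm{ad}}\le1$, we need only consider those $M$ for which $u_P(x_k)<1$. The factors $x_j$ exceed one and tend to one, so among those with $u_P(x_j)<1$ there is a largest, $x^\circ$. By Lemma 3, there is a finite $\tau^\circ\ge2$ with $H(\tau^\circ)>x^\circ D$.

Pilot averages of uniformly bounded functions have error $O_P(M^{-1/4})$. So, with probability tending to one,
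$$D+\tfrac12M^{-1/8}\le a\le D+2M^{-1/8},\qquad\tau(x_k)\le L\le\tau^\circ.\tag{16}$$
The lower bound on $L$ uses $\mathbb E[(e-1)\mathbf 1\{1<e<\tau(x_k)\}]\le x_kD$.

Work on the event (16). For large $M$ we have $k'\ge1$. If $k'<k$, then $k'\ge a\sqrt{M_1}/(28L)$. In either case, Lemma 2(iii) shows that the margin satisfies
$$h\le(x_k-1)a+\frac{62L}{\alpha\sqrt{M_1}}=(x_k-1)D+O(M^{-1/8}/k+M^{-1/2}).$$

The losses $(1-e_i)_+$ lie in $[0,1]$ and have mean $D$. Also $\varepsilon\le M_1^{-1/2}$ and $2\varepsilon L\le4M_1^{-1/2}$. Given the pilot, Hoeffding's inequality bounds the probability of $G^c$, for large $M$, by
$$M\exp\big(-M^{-1/4}\sqrt{M_1}/8\big)\to0 .$$

On $G$, take $\lambda=\lambda_{x_k}\le\lambda_1$ in (6). Since $L\ge\tau(x_k)$, each summand equals $(1-\lambda(e_i-1))_+$, which lies in $[0,1+\lambda_1]$. Their average is within $O_P(M^{-1/2})$ of its mean. Identity (7) and $M_0/M=O(M^{-1/2})$ prove (a).

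**Two facts for the remaining parts.** We have $\tau(x)\downarrow\tau_+$ as $x\downarrow1$, and $1<\tau_+<\infty$. So (8) and Lemma 2(iii) give, for each $\beta\in(0,1)$,
$$k\big(u_P(x_k(\beta))-U(P)\big)\to\frac{\omega(\beta)D}{\tau_+-1}\qquad(k\to\infty).\tag{17}$$
Every term of this sequence is positive, either by (8) or because $u_P(x_k(\beta))=1$. Next, (3) with the kernels from Theorem 1(b) gives
$$P^M\big(\hat U<u_P(x_k(\beta))-\delta/k\big)\le\frac\alpha\beta+\exp(-2\delta^2M/k^2).\tag{18}$$

**Part (b).** If $\liminf k_M/\sqrt M>0$, use (a) and $u_P(x_k)-U(P)\le x_k-1\le1/(\alpha k)$.

Otherwise, pass to a subsequence with $k_M=o(\sqrt M)$ and fix $\beta\in(\alpha,1)$. The terms in (17) are bounded below by some $2\delta>0$. By (18), every valid sequence has
$$P^M\big(\hat U\ge U(P)+\delta/k_M\big)\ge1-\alpha/\beta-o(1).$$
Since $\sqrt M/k_M\to\infty$, this rules out root-$M$ accuracy.

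**Part (c).** Part (a) and (17) with $\beta=\alpha$ attain the stated constant.

Suppose that a smaller constant $c'$ were attained. By continuity of $\omega$, choose $\beta\in(\alpha,1)$ and $\delta>0$ with $c'+2\delta<\omega(\beta)D/(\tau_+-1)$. By (17), the left side of (18) would tend to one. Its right side tends to $\alpha/\beta<1$, which is a contradiction. ∎
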